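# Small Spikes Induced by PCA and Their Role in Spectrally-Corrected LDA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectrally-corrected and regularized LDA (SRLDA) gives special weight to the small spiked eigenvalues of the within-class covariance, and it has been applied after principal component analysis (PCA). This paper asks what PCA does to those eigenvalues. With $K$ Gaussian classes and a cut inside the bulk, it is proved that the reduced covariance has exactly $K-1$ small spikes, however many the population has. For spherical covariance, the phase transition of these induced spikes is determined, with logarithmic thresholds and a critical law built from the Sine$_1$ process. If the classes are separated, the spikes persist at every sample size. The limiting error of SRLDA after PCA is also derived. It shows that an induced spike lets SRLDA exploit a population small spike of any strength, even when the dimension exceeds the sample size.

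## 1. Introduction

Linear discriminant analysis (LDA) is often applied to high-dimensional data only after a projection on the leading principal components, as in face recognition [3]. The projection is usually regarded as neutral preprocessing, and the reduced data are analyzed as an ordinary sample.

Large-dimensional random matrix theory describes the spectrum of an ordinary sample precisely. Consider the spiked model
$$\Sigma=I_p+\sum_{j=1}^r\lambda_jv_jv_j^T,\qquad \lambda_j>-1,\tag{1.1}$$
with orthonormal $v_j$ and $p/n\to J$. A spike separates from the sample bulk only if $|\lambda_j|>\sqrt J$ [2]. In particular, small spikes ($\lambda_j<0$) never separate when $J>1$.

Li, Luo, Bai, Zhou and Pu [12] proposed SRLDA, which corrects the small spikes of the within-class covariance as well as the large ones. They drop the small spikes when $n<p$. As evidence that small spikes matter, they count them in data already reduced by PCA. This suggests the question treated here: *are the small spikes seen after PCA those of the population, and what does SRLDA gain by correcting them?*

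Related work falls into two groups. The first studies spectral corrections of LDA without a preliminary PCA [16, 17], or the risk of principal component regression [10]. The closest observation in classification concerns the case where nothing is discarded. If $p\ge n$ and all $n-1$ components are kept, the within-class covariance has $K-1$ zero eigenvalues, which give the maximal data piling directions [1].

The second group studies finite-rank perturbations at general spectral edges. Benaych-Georges and Nadakuditi [4] showed that an independent isotropic perturbation has no threshold if the Stieltjes transform diverges at the edge. This is also the mechanism of Cooper's bound state [7], and it underlies the equal-means case of Theorem 1. It does not cover a PCA basis that depends on the class means, and it does not locate a transition.

This paper shows that PCA removes the population's small outliers and creates $K-1$ others. For spherical covariance, separated classes and $n\gg p$, they appear once about $\frac{2\pi^2}{3}p/\log^3p$ components are discarded. To our knowledge, neither the phenomenon nor its transition has been described before.

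Section 2 sets up the reduction. Section 3 gives the number and location of the induced spikes, and Section 4 their phase transition. Section 5 treats the classifier, Section 6 evaluates two examples, and Section 7 concludes. Proofs are in the appendices.

## 2. PCA Reduction and the Within-Class Covariance

There are $K$ classes of nonrandom sizes $n_a$, with $K$ fixed. Put $n=\sum n_a$, $q=K-1$, $N=n-K$, and
$$S_w=\frac1N\sum_{a,i}(x_{i,a}-\bar x_a)(x_{i,a}-\bar x_a)^T,\qquad S_b=\frac1N\sum_an_a(\bar x_a-\bar x)(\bar x_a-\bar x)^T .$$
Let $X$ be the $p\times n$ data matrix. Let the $q$ columns of $O$ be an orthonormal basis of the vectors that are constant on classes and sum to zero. Then $S_b=BB^T$ with $B=XO/\sqrt N$. We write $M=\mathbb EB$.

PCA ignores the labels and diagonalizes
$$S_t=S_w+S_b=\sum_it_iu_iu_i^T,\qquad t_1\ge t_2\ge\cdots .$$
It keeps $U=(u_1,\dots,u_k)$. With $D=\operatorname{diag}(t_1,\dots,t_k)$, the reduced within-class covariance is
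$$W=U^TS_wU=D-U^TBB^TU .$$
Its eigenvalues are denoted $w_1\le w_2\le\cdots$. Define
$$\nu_n=\sum_{i\le p}B^Tu_iu_i^TB\,\delta_{t_i},\qquad \Psi_n(x)=\sum_{i\le k}\frac{B^Tu_iu_i^TB}{t_i-x}.$$

For $x<t_k$, the matrix $W-x$ is congruent to $I-AA^T$, where $A=(D-x)^{-1/2}U^TB$ and $A^TA=\Psi_n(x)$. Writing $n_+$ for the number of positive eigenvalues, we get
$$\#\{j:w_j<x\}=n_+(\Psi_n(x)-I_q).\tag{2.1}$$
Since also $W\preceq D$,
$$t_k\le w_{q+1}\le t_{k-q}.\tag{2.2}$$

We call $w_1,\dots,w_q$ the *induced spikes*. They do not affect the discriminant subspace of ordinary or ridge LDA, because $(W+\gamma)^{-1}U^TB$ and $(D+\gamma)^{-1}U^TB$ have the same range. They matter for a rule such as SRLDA, which singles out extreme eigenvectors.

## 3. Number and Location of the Induced Spikes

Limits of random quantities are in probability unless stated otherwise.

**Assumption 3.1.** $p/n\to J\in(0,\infty)$, and each $n_a/n$ has a positive limit.

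Both $p<n$ and $p>n$ are allowed.

**Assumption 3.2.** The spectral distribution of $S_t$ converges to a nonrandom law $F$, and $t_k\to c>0$. The law $F$ has a positive continuous density near $c$.

This places the cut inside the bulk. The number $k$ may be chosen by a ratio $k/p$, a share of explained variance, or an eigenvalue threshold.

**Assumption 3.3.** The observations are independent, class $a$ is $N(\mu_a,\Sigma)$, and $\|\Sigma\|$, $\|\Sigma^{-1}\|$, $\|M\|$ are bounded.

No spiked structure is required yet. Put $\Delta=\limsup\|M^T\Sigma^{-1}M\|$ and
$$\psi(x)=J\int_c^\infty\frac{t}{t-x}\,F(dt),\qquad x<c .$$
This function is continuous and increasing, and $\psi(0)<JF((0,\infty))\le1$. It diverges logarithmically as $x\uparrow c$. Hence $\psi^{-1}$ maps $[1,\infty)$ into $(0,c)$.

**Theorem 1.** Let Assumptions 3.1 and 3.2 hold.

(a) Under Assumption 3.3, exactly $K-1$ eigenvalues of $W$ separate below the bulk:
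$$w_q\le\psi^{-1}(1+\Delta)+o_P(1),\qquad w_{q+1}\to c .$$
If the class means coincide, then $w_1,\dots,w_q\to\psi^{-1}(1)$.

(b) Suppose instead that the data are any deterministic vectors with $\|S_t\|$ bounded, and that the labels are permuted uniformly at random. Then $w_1,\dots,w_q\to\psi^{-1}(1)$ and $w_{q+1}\to c$.

*Proof.* See Appendix A.

Now let $\Sigma$ be given by (1.1) with fixed $r$ and $\lambda_j$. Suppose that the Gram matrix of the $v_j$ and the columns of $M$ converges. After a rotation, these vectors converge in a fixed finite-dimensional space, and we use the same letters for their limits. On that space write
$$\Sigma+MM^T=I+\Theta,\qquad \Theta=\sum_l\theta_le_le_l^T,\qquad \Xi=(I_q+M^T\Sigma^{-1}M)^{-1},$$
where $(e_l)$ is an orthonormal basis. Let $F_0$ be the Marchenko–Pastur law with ratio $J$, and set
$$F_\theta(dt)=\frac{J(1+\theta)\,F_0(dt)}{(1+\theta)(\theta+J)-\theta t}+\mathbf 1_{|\theta|>\sqrt J}\,\frac{\theta^2-J}{\theta(\theta+J)}\,\delta_{(1+\theta)(1+J/\theta)}(dt),\tag{3.1}$$
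$$\nu(dt)=t^2\sum_l\frac{M^Te_le_l^TM}{(1+\theta_l)^2}F_{\theta_l}(dt)+Jt\,\Xi\,F_0(dt),\qquad \Psi(x)=\int_c^\infty\frac{\nu(dt)}{t-x}.\tag{3.2}$$

**Theorem 2.** In this setting, under Assumptions 3.1 to 3.3, $w_j\to x_j$ for $j\le q$. Here $x_j$ is the unique point of $(0,c)$ at which the $j$-th largest eigenvalue of $\Psi$ equals $1$.

*Proof.* See Appendix A.

Under the spiked model, the number of small outliers after PCA therefore carries no information about the number of small spikes in the population.

## 4. Phase Transition of the Induced Spikes

There is no threshold while $p/n$ and $k/p$ are fixed. To find one, we allow $p/n\to0$ and let the cut approach the lower edge. In this section $J=(p-q)/N$ may depend on $n$, and PCA keeps the eigenvalues above
$$c=1+J+2\sqrt J\cos\vartheta,\qquad \vartheta=\vartheta_n\in(0,\pi).$$
The mean eigenvalue spacing at the cut is $1/\rho$, where
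$$\rho=\frac{(p-q)\sin\vartheta}{\pi c\sqrt J}.$$

**Assumption 4.1.** The classes are Gaussian with $\Sigma=I_p$. Moreover, $\limsup J<1$, $\liminf\vartheta>0$, and $P:=p\sin^3\vartheta\to\infty$.

The last two conditions say that a positive fraction of the components is kept and a growing number is discarded. There is no upper bound on $n$ and no condition on the means.

We condition on the sample means. The nonzero eigenvalues $\beta_1,\dots,\beta_q$ of $S_b$ are then arbitrary positive sequences. Put $h_j=(\beta_j-J)/\sqrt J$ and $\mathrm{sc}(u)=\sqrt{4-u^2}/(2\pi)$. Let $\chi_j$ be the unique solution in $(-2,2\cos\vartheta)$ of
$$\int_{2\cos\vartheta}^2\frac{\mathrm{sc}(u)\,du}{u-\chi}=\frac{1-h_j(\chi+\sqrt J)}{h_j+\sqrt J}+\int_{-2}^{2\cos\vartheta}\frac{h_j\,\mathrm{sc}(u)\,du}{1+h_j^2-h_ju}.\tag{4.1}$$
The predicted gap, in units of the mean spacing, is
$$\Gamma_j=\rho\sqrt J\,(2\cos\vartheta-\chi_j).$$
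Number the $\beta_j$ so that $\Gamma_1\ge\dots\ge\Gamma_q$.

For the critical case, let $\{y_i\}$ be the Sine$_1$ process of unit intensity. Let $\xi_i$ be independent $N(0,I_a)$ vectors, independent of it. For $s>0$ define
$$T(s)=\lim_{L\to\infty}\Big(\sum_{0<y_i\le L}\frac{\xi_i\xi_i^T}{y_i+s}-(\log L)\,I_a\Big).$$

**Theorem 3.** Under Assumption 4.1, the following hold.

(a) If $\Gamma_j\to\infty$, then $\rho(c-w_j)/\Gamma_j\to1$.

(b) If $\Gamma_j\to0$, then $\rho(c-w_j)_+\to0$.

(c) Suppose $\Gamma_j\to\infty$ for $j\le b$, $\Gamma_{b+i}\to e^{\tau_i}\in(0,\infty)$ for $1\le i\le a$, and the remaining $\Gamma_j$ tend to $0$. Then $(\rho(c-w_{b+i})_+)_{i\le a}$ converges in distribution to $(s_i)_{i\le a}$, where
$$s_i=\sup\{s>0:\ n_+(T(s)+\operatorname{diag}(\tau_1,\dots,\tau_a))\ge i\},\qquad \sup\emptyset=0 .$$

*Proof.* See Appendix B.

Call $w_j$ *separated* in case (a) and *absorbed* in case (b). Below, a threshold is sharp in the following sense. For every fixed $\delta>0$, $w_j$ is separated above $1+\delta$ times the threshold and absorbed below $1-\delta$ times it.

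**Corollary 4.** Let Assumption 4.1 hold.

(a) *More data do not remove the spikes.* If $\vartheta$ is fixed, $J\to0$ and $\beta_j/\sqrt J\to\infty$, then $(w_j-1)/\sqrt J\to\chi_*$. Here $\chi_*<2\cos\vartheta$ solves
$$\int_{2\cos\vartheta}^2\frac{\mathrm{sc}(u)\,du}{u-\chi_*}=-\chi_* .$$

(b) *Few components discarded.* Suppose $\beta_j/\sqrt J$ is bounded below and the discarded fraction $\varepsilon=F_0([0,c])$ tends to $0$. The threshold for $\varepsilon$ is
$$\frac{2\pi^2(1-\sqrt J)}{3\log^3p}\Big(1+\frac{\sqrt J-J}{\beta_j}\Big)^3 .$$

(c) *Weak class separation.* Suppose $\vartheta$ is fixed, $J\to0$ and $\beta_j/\sqrt J\to0$. The threshold for $\beta_j$ is $\pi\sqrt J/(\sin\vartheta\,\log p)$.

*Proof.* See Appendix B.

For identical classes, $NB^TB$ is a $q\times q$ Wishart matrix with $p$ degrees of freedom, so $\beta_j/J\to1$. By (c), pure noise produces separated spikes until $n$ reaches $\pi^{-2}\sin^2\vartheta\;p\log^2p$.

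## 5. The SRLDA Classifier after PCA

Return to the setting of Theorem 2, with $K=2$, $n_0=n_1$ and equal priors. Put $\hat\mu=\bar x_0-\bar x_1$, so that $B=\sqrt{n/(4N)}\,\hat\mu$ and $M=\lim(\mu_0-\mu_1)/2$. Let $\hat u\in\mathbb R^p$ be the image under $U$ of a unit eigenvector of $W$ for $w_1$.

SRLDA with one small spike $\hat\lambda<0$ replaces the precision matrix by
$$(I+\gamma_2\hat\lambda\,\hat u\hat u^T)^{-1}=I+\omega\,\hat u\hat u^T .$$
The range $0<\gamma_2<1/|\hat\lambda|$ corresponds to $\omega>0$. On the reduced data, the rule classifies $x$ by the sign of
$$(x-\bar x)^T(UU^T+\omega\,\hat u\hat u^T)\hat\mu .$$
Define
$$\varphi_\omega(t)=\mathbf 1_{t>c}\Big(1+\frac{\omega}{\Psi'(x_1)(t-x_1)}\Big),\qquad \kappa(dt)=\sum_l\frac{e_le_l^TM}{1+\theta_l}\,t\,F_{\theta_l}(dt),$$
and write $\kappa(\varphi)$ and $\nu(\varphi)$ for integrals.

**Theorem 5.** We have $(\hat u^T\hat\mu)^2\to4/\Psi'(x_1)>0$, even if $\mu_0=\mu_1$. For fixed $\omega$, the misclassification rate converges to $\Phi(-R(\omega))$, where $\Phi$ is the standard normal distribution function and
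$$R(\omega)=\frac{M^T\kappa(\varphi_\omega)}{\sqrt{\nu(\varphi_\omega^2)+\sum_j\lambda_j\,(v_j^T\kappa(\varphi_\omega))^2}} .$$
Suppose further that $\Sigma=I+\lambda vv^T$ with $-1<\lambda\le0$, and that $M\ne0$.

(a) If $\lambda\,v^TM=0$, then $R(\omega)<R(0)$ for every $\omega\ne0$.

(b) If $\lambda\,v^TM\ne0$, then $R'(0)>0$, for every $J$ and every cut inside the bulk.

(c) In case (b), let $J>1$ and let $c$ be close enough to $(1-\sqrt J)^2$. Then some $\omega>0$ gives a strictly smaller limiting error than the nearest-mean rule on the unreduced data.

*Proof.* See Appendix C.

In this model, the nearest-mean rule is what SRLDA becomes when small spikes are dropped for $n<p$. Thus PCA allows SRLDA to use a population spike that produces no outlier in $S_w$.

## 6. Numerical Examples

These numbers are evaluations of the limit formulas, not simulations.

**Half of the components.** In Corollary 4(a), take $\vartheta=\pi/2$. Then $\chi_*\approx-0.46$. The retained bulk is approximately $[1,1+2\sqrt J]$, and the induced spikes lie near $1-0.46\sqrt J$. For $p=1000$ the gap is about 150 mean spacings, however large $n$ is.

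**A hidden small spike.** Take $J=150/130$ and $\lambda=-0.99$, values used in [12], and let $\mu_0-\mu_1=2v$. Then $M=v$ and $\theta=1+\lambda$. As $c\downarrow(1-\sqrt J)^2$ and $\omega\to\infty$, the filter becomes proportional to $1/t$, which gives the direction of [1]. From (3.1) and (3.2),
$$\kappa(1/t)=\frac{v}{\theta+J},\qquad \nu(1/t^2)=\frac{J+\lambda}{(\theta+J)(J-1)} .$$
The limiting error is $0.023$, against $0.177$ for the nearest-mean rule.

## 7. Conclusion

1. A PCA cut inside the bulk leaves exactly $K-1$ small spikes in the within-class covariance, regardless of those in the population.
2. For spherical covariance, their thresholds are logarithmic. With separated classes they survive at every sample size.
3. When the population is spherical or has a single small spike, correcting the induced spike helps exactly when such a spike exists and is not orthogonal to the mean difference.

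The transition is proved only for spherical covariance, and the sign criterion only for one spike. For two classes the mechanism accounts for one eigenvalue, so it does not explain the large counts reported in [12].

## Appendix A. Proofs of Theorems 1 and 2

Assumption 3.2 gives $t_{k-q}\to c$. Hence $w_{q+1}\to c$ by (2.2).

**A regression representation.** Let $Z$ and $Y$ be independent standard Gaussian matrices of sizes $p\times(n-1)$ and $(n-1)\times q$. Put $Q=Y(Y^TY)^{-1/2}$ and
$$X_0=MQ^T+\Sigma^{1/2}Z/\sqrt N,\qquad X_1=(MY^T+\Sigma^{1/2}Z)/\sqrt N,\qquad S_1=X_1X_1^T .$$
By the right orthogonal invariance of $Z$, we may take $(S_t,B)=(X_0X_0^T,X_0Q)$. We have $\|Q-Y/\sqrt N\|\to0$ and $\|X_0-X_1\|\to0$. Also $\|X_1\|$ is bounded with probability tending to one.

The columns of $\sqrt NX_1$ are independent $N(0,\Sigma_t)$, where $\Sigma_t=\Sigma+MM^T$. Gaussian regression gives
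$$Y=\sqrt NX_1^T\Sigma_t^{-1}M+E\,\Xi^{1/2},\qquad \Xi=I-M^T\Sigma_t^{-1}M=(I+M^T\Sigma^{-1}M)^{-1},$$
with $E$ standard Gaussian and independent of $X_1$. Therefore
$$B=S_1\Sigma_t^{-1}M+X_1E\,\Xi^{1/2}/\sqrt N+o_P(1).$$

Let $\varphi$ be continuous and let $e$ be a deterministic unit vector. Then $\|\varphi(S_t)-\varphi(S_1)\|\to0$. Given $X_1$, the linear and quadratic forms in $E$ that arise have variance $O(1/n)$. Thus
$$e^T\varphi(S_t)B=e^TS_1\varphi(S_1)\Sigma_t^{-1}M+o_P(1),\tag{A.1}$$
$$\nu_n(\varphi)=M^T\Sigma_t^{-1}S_1^2\varphi(S_1)\Sigma_t^{-1}M+J\,\Xi\int t\varphi\,dF+o_P(1).\tag{A.2}$$

**Theorem 1(a).** Fix $x<c$. Take a continuous $\varphi$ with $0\le\varphi\le\mathbf 1_{t>c+\epsilon}/(t-x)$. Then $\Psi_n(x)\succeq\nu_n(\varphi)$ with probability tending to one, and the first term of (A.2) is positive semidefinite. Letting $\varphi$ increase and $\epsilon\downarrow0$ gives
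$$\lambda_{\min}(\Psi_n(x))\ge\frac{\psi(x)}{1+\Delta}-o_P(1).$$
The bound on $w_q$ follows from (2.1).

If $M=0$, then (A.2) shows that $\nu_n\to JtF(dt)\,I_q$ weakly. The limit has no atom at $c$, so $\Psi_n(x)\to\psi(x)I_q$. Apply (2.1) on both sides of $\psi^{-1}(1)$.

**Theorem 1(b).** Center $X$. Then $\nu_n(\varphi)=O^TAO$, where $A=X^T\varphi(S_t)X/N$ has bounded norm and $A\mathbf 1=0$. The rows of $O$ have norm $O(n^{-1/2})$ and are randomly permuted. The mean of $O^TAO$ is $(n-1)^{-1}(\operatorname{tr}A)I_q$.

Exchanging rows $i$ and $j$ changes an entry $f$ of $O^TAO$ by at most
$$Cn^{-1/2}\big(\|(AO)_i\|+\|(AO)_j\|\big)+C/n .$$
The random transposition inequality $\operatorname{Var}f\le(2n)^{-1}\sum_{i<j}\mathbb E(f-f^{(ij)})^2$ [9] gives variance $O(1/n)$. So again $\nu_n\to JtF(dt)I_q$, and we conclude as above.

**Theorem 2.** We use the known spectral measure of the Gaussian spiked model [14, 15]: for continuous $\varphi$,
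$$e_l^T\varphi(S_1)e_{l'}\to\delta_{ll'}\int\varphi\,dF_{\theta_l}.\tag{A.3}$$
With (A.2), this gives $\nu_n\to\nu$, and hence $\Psi_n(x)\to\Psi(x)$ for $x<c$.

Since $\nu\succeq Jt\,\Xi F_0$, all eigenvalues of $\Psi$ increase strictly and diverge at $c$. Since $\int t\,dF_\theta=1+\theta$,
$$\Psi(0)\prec\int_{(0,\infty)}t^{-1}\nu(dt)=I-\Xi+\min(J,1)\,\Xi\preceq I.\tag{A.4}$$
Thus each $x_j$ exists and is unique, and (2.1) finishes the proof. ∎

## Appendix B. Proofs of Theorem 3 and Corollary 4

### B.1 A local law

Let $l_1,\dots,l_{p-q}$ be the eigenvalues of $Z_2Z_2^T/N$, where $Z_2$ is $(p-q)\times N$ standard Gaussian. Put $a_\pm=(1\pm\sqrt J)^2$ and
$$m_n(z)=\frac1N\sum_i\frac{l_i}{l_i-z},\qquad m(z)=\sqrt J\,m_{\rm sc}\Big(\frac{z-1-J}{\sqrt J}\Big),$$
where $m_{\rm sc}$ is the Stieltjes transform of $\mathrm{sc}$. Then $m^2+(z-1-J)m+J=0$.

The next lemma adapts the loop-equation argument of Bourgade, Mody and Pain [6]. We give the proof because uniformity as $J\to0$ is needed.

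**Lemma B.1.** If $\operatorname{dist}(\Re z,[a_-,a_+])\le\Im z$, then
$$\mathbb E|m_n(z)-m(z)|^2\le C\epsilon^2,\qquad \epsilon=\frac{|z|}{N\,\Im z},$$
with $C$ universal.

*Proof.* The joint density is proportional to $\prod_{i<j}|l_i-l_j|\prod_il_i^{(N-NJ-1)/2}e^{-Nl_i/2}$. Let $\mathcal P=m_n^2+(z-1-J)m_n+J$. Integration by parts along the vector field $l_i/(l_i-z)$ gives
$$\mathbb E\big[\bar{\mathcal P}\,(\mathcal P+zm_n'/N)\big]=\frac{2z}{N^2}\,\mathbb E\sum_i\frac{l_i}{l_i-z}\,\frac{\partial\bar{\mathcal P}}{\partial l_i}.$$
Let $\tilde m$ be the other root of the quadratic. Put $A=|m_n-m|$ and $A'=|m_n-\tilde m|$, so that $|\mathcal P|=AA'$. Since $N^{-1}\sum_il_i/|l_i-z|^2=\Im m_n/\Im z$,
$$\mathbb E(AA')^2\le\epsilon\,\mathbb E[AA'\,\Im m_n]+2\epsilon^2\,\mathbb E[(A+A')\,\Im m_n].$$

Put $\delta=-\Im\tilde m=\Im z+\Im m$. The argument of $m-\tilde m=\sqrt{z-a_-}\sqrt{z-a_+}$ lies in $[\pi/8,7\pi/8]$, so $|m-\tilde m|\le6\delta$. Also $A'\ge\Im m_n+\delta$. Hence $A'\asymp A+\delta$, and Young's inequality gives
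$$\mathbb E[A^2(A+\delta)^2]\le C\epsilon^2\,\mathbb E(A+\delta)^2 .$$
Both factors on the left increase with $A$. The left side is therefore at least $\mathbb EA^2\cdot\mathbb E(A+\delta)^2$. ∎

### B.2 The limiting function

A *Nevanlinna function* here is an analytic function $H$ on $\mathbb C_+$, with complex symmetric $q\times q$ values, such that $\Im H\succeq0$. It has the representation
$$H(\zeta)=\Re H(i)+\int_{\mathbb R\cup\{\infty\}}\frac{1+y\zeta}{y-\zeta}\,\Lambda(dy),\tag{B.1}$$
where $\Lambda$ has total mass $\Im H(i)$. Locally uniform convergence is equivalent to convergence of $\Re H(i)$ together with weak convergence of $\Lambda$. We call $(1+y^2)\Lambda(dy)$ on $\mathbb R$ the spectral measure.

Let $\mathcal N=\sum_i\xi_i\xi_i^T\delta_{y_i}-I\,dy$, with $\xi_i\in\mathbb R^q$. The two-point cluster function of Sine$_1$ is integrable [11], so $\mathbb E\|\mathcal N(\varphi)\|^2\le C\|\varphi\|_{L^2}^2$. This defines
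$$H_\infty(\zeta)=iI+\frac1\pi\int\frac{\mathcal N(dy)}{y-\zeta},\qquad T(s)=\int_0^\infty\frac{\mathcal N(dy)}{y+s}-(\log s)I .$$
It also gives $H_\infty(iL)\to iI$ as $L\to\infty$. The increments of $T$ are absolutely convergent sums. Thus $T$ is continuous and strictly decreasing, and its eigenvalues tend to $-\infty$.

**Convergence criterion.** Random Nevanlinna functions $H_n$ converge in law to $H_\infty$ if both of the following hold:

- their spectral measures converge vaguely in law to $\pi^{-1}\sum_i\xi_i\xi_i^T\delta_{y_i}$;
- $H_n(iL)\to iI$ in probability as $n\to\infty$ and then $L\to\infty$.

To see this, apply (B.1) to $H_n(\zeta)-H_n(iL)$. For large $Y$, the region $|y|>Y$, including $\infty$, contributes at most $C_{\zeta,L}\|\Im H_n(iY)\|/Y$. Let $n$, $Y$ and $L$ tend to infinity in that order. Tightness also follows from (B.1).

For a real diagonal matrix $\Omega$ and $\Im H\succ0$, put
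$$H^\Omega=(\sin\Omega+\cos\Omega\,H)(\cos\Omega-\sin\Omega\,H)^{-1}.$$
This operation multiplies the Cayley transform $(H-i)(H+i)^{-1}$ by $e^{i\Omega}$ on both sides. It is therefore jointly continuous in $(\Omega,H)$ and fixes $iI$. The next lemma is a matrix form of the invariance behind the bead process of Najnudel and Virág [13]; see also [5] for limits of random Nevanlinna functions.

**Lemma B.2.** $H_\infty^\Omega$ has the same law as $H_\infty$.

*Proof.* Let $V$ be a $d\times d$ matrix from the circular orthogonal ensemble. We use four classical facts [11]:

- its law is invariant under $V\mapsto AVA^T$ for unitary $A$;
- its eigenvectors are Haar orthogonal and independent of its eigenvalues;
- its rescaled eigenangles converge to Sine$_1$;
- $\mathbb E|\operatorname{tr}V^j|^2\le2d$ for $j\ge1$.

Let $w=e^{2\pi i\zeta/d}$, and let $H_d(\zeta)$ be the upper-left $q\times q$ block of $i(I+wV)(I-wV)^{-1}$. Write the eigenvalues of $V$ as $e^{-2\pi iy_j/d}$, and let $o_j$ hold the first $q$ coordinates of the $j$-th eigenvector. Then
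$$H_d(\zeta)=\sum_jo_jo_j^T\cot\frac{\pi(y_j-\zeta)}d,$$
which gives the first condition of the criterion.

The terms of $H_d-iI=2i\sum_{j\ge1}w^j(V^j)_{11}$ are orthogonal by rotation invariance, and $\mathbb E\|(V^j)_{11}\|^2\le C/d$. Hence $\mathbb E\|H_d(iL)-iI\|^2\le C/L$. So $H_d$ converges in law to $H_\infty$.

By the Schur complement formula, the Cayley transform of $H_d$ is
$$w\,[V_{11}+wV_{12}(I-wV_{22})^{-1}V_{21}].$$
Taking $A=\operatorname{diag}(e^{i\Omega},I)$ turns $H_d$ into $H_d^\Omega$ without changing its law. Let $d\to\infty$. ∎

### B.3 Proof of Theorem 3

**Step 1: the resolvent.** The matrix $S_w$ is orthogonally invariant and independent of the sample means. We may therefore take
$$S_t=ZZ^T/N+\operatorname{diag}(\boldsymbol\beta,0),\qquad \boldsymbol\beta=\operatorname{diag}(\beta_1,\dots,\beta_q),$$
with $Z$ standard Gaussian of size $p\times N$. Split $Z$ into its first $q$ rows $Z_1$ and the rest $Z_2$. The upper-left block of $(S_t-z)^{-1}$ is
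$$G(z)=\int\frac{\sigma_n(dt)}{t-z}=\Big(\boldsymbol\beta+\frac{Z_1Z_1^T}N-z-R_n(z)\Big)^{-1},\qquad R_n(z)=\frac1N\sum_i\frac{l_i\,\xi_i\xi_i^T}{l_i-z}.$$
Here the $\xi_i$ are independent $N(0,I_q)$ vectors, independent of the $l_i$.

The deterministic counterpart $\bar G$ is diagonal, with entries $(\beta_j+1-z-m(z))^{-1}$. In the variable $u=(z-1-J)/\sqrt J$, and with $h=h_j>-1$, this entry equals
$$\frac{J^{-1/2}}{h-u-m_{\rm sc}(u)}=J^{-1/2}\int\frac{\sigma^h(du')}{u'-u}.$$
Stieltjes inversion shows that the probability measure $\sigma^h$ has density $\mathrm{sc}(u)/(1+h^2-hu)$, with an atom at $h+1/h$ when $h>1$. Consider the equation
$$\int_{2\cos\vartheta}^\infty\frac{\sigma^h(du)}{u-\chi}=\frac1{h+\sqrt J}.\tag{B.2}$$
Its left side increases in $\chi$, is less than $1/(h+1)$ at $\chi=-2$, and diverges at $2\cos\vartheta$. So it has a unique root, which lies in $(-2,2\cos\vartheta)$. Multiplying by $1+h^2-h\chi=(1+h^2-hu)+h(u-\chi)$ turns (B.2) into (4.1).

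**Step 2: rescaling.** Put $g=\sqrt J\sin\vartheta=\Im m(c)$, so that $\rho=Ng/(\pi c)$. For $z=c+\zeta/\rho$, define
$$H_n(\zeta)=\frac{R_n(z)+I-Z_1Z_1^T/N+z-c-\Re m(c)}g,$$
$$\bar H(\zeta)=\frac{m(z)+z-c-\Re m(c)}g=\frac{z-c+\sqrt{z-a_-}\sqrt{z-a_+}}{2g}.$$
Since $m_{\rm sc}$ is $\frac12$-Hölder, $|m(z)-m(c)|/g\le C\sqrt{|\zeta|/P}$. Consequently
$$\bar H(\zeta)=i+O\big(\sqrt{|\zeta|/P}\big),\qquad |\zeta|\le P,\ \Im\zeta\ge0.\tag{B.3}$$

Choose $\Omega=\operatorname{diag}(\alpha_j)$ with $\alpha_j\in(0,\pi)$ and $g\cot\alpha_j=\beta_j+1-c-\Re m(c)$. With $\mathbf C=\sqrt g\,(\sin\Omega)^{-1}$, we have
$$H_n^\Omega=\mathbf CG\mathbf C-\cot\Omega,\qquad \bar H^\Omega=\mathbf C\bar G\mathbf C-\cot\Omega .$$
By (2.1), for $s>0$,
$$\#\{j:\rho(c-w_j)>s\}=n_+(T_n(s)),\qquad T_n(s)=\pi\,\mathbf C\Big(\int_c^\infty\frac{\sigma_n(dt)}{t-c+s/\rho}-\boldsymbol\beta^{-1}\Big)\mathbf C.\tag{B.4}$$
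Define the diagonal matrix $\bar T(s)$ in the same way from $\bar G$. By (B.2), $\bar T_{jj}(\Gamma_j)=0$.

For $y\ne0$ and $s>0$, partial fractions give
$$\frac{\pi\,\mathbf 1_{y>0}}{y+s}=\int_0^\infty\Re\frac1{(y-i\eta)(s+i\eta)}\,d\eta.\tag{B.5}$$
Hence, with $\mathcal E=H_n^\Omega-\bar H^\Omega$,
$$T_n(s)-\bar T(s)=\int_0^\infty\Re\frac{\mathcal E(i\eta)}{s+i\eta}\,d\eta.\tag{B.6}$$

**Step 3: convergence of $H_n^\Omega$.** By the Gaussian singular value bounds [8], the event $\mathcal A=\{\max_i|l_i-1|\le4\sqrt J\}$ has probability tending to one. So does the event $S_t\succeq S_w\succeq1-4\sqrt J$. For $\Im\zeta\ge\max(|\Re\zeta|,\frac12)$, we claim
$$\mathbb E\big[\mathbf 1_{\mathcal A}\|H_n(\zeta)-\bar H(\zeta)I\|\big]\le C\big(|\zeta|^{-1/4}+p^{-1/6}\big).\tag{B.7}$$
There are three contributions.

- Lemma B.1 gives $\mathbb E|m_n-m|/g\le C/|\zeta|+C/(Ng)$, and $Ng\ge p^{2/3}/C$.
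- On $\mathcal A$, the entries of $(R_n-m_nI)/g$ are centered given the $l_i$, with variance at most $C\,\Im m_n/(g|\zeta|)$. The expectation of this bound is $O(|\zeta|^{-1/2})$.
- $\mathbb E\|I-Z_1Z_1^T/N\|/g\le C/(\sqrt p\sin\vartheta)\le Cp^{-1/6}$.

Jacquot and Valkó [18] prove a bulk limit for the Laguerre ensemble that allows $J\to0$ and centers approaching the edge. In our notation it states that, if $\limsup J<1$ and $p\sin^3\vartheta\to\infty$, then the points $\rho(l_i-c)$ converge to unit-intensity Sine$_1$.

The spectral measure of $H_n$ is $\pi^{-1}\sum_i(l_i/c)\,\xi_i\xi_i^T\delta_{\rho(l_i-c)}$. Together with (B.3) and (B.7), the criterion shows that $H_n$ converges in law to $H_\infty$. Passing to subsequences on which $\Omega$ converges and applying Lemma B.2, we obtain
$$H_n^\Omega\Rightarrow H_\infty,\qquad \bar H^\Omega\to iI.\tag{B.8}$$

**Step 4: large $\eta$ in (B.6).** Let $L_1=p\rho\sqrt J$, so that $P\ll L_1\le Cp^2$, and let $s\le L_1/2$. The part $\eta>L$ of (B.6) equals
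$$\Im\int_{iL}^{i\infty}\frac{\mathcal E(\zeta)}{s+\zeta}\,d\zeta .$$
We have $\mathcal E(\zeta)=O(1/|\zeta|)$ at infinity, and with probability tending to one $\mathcal E$ is real and analytic on $(-\infty,-L_1]$. We may thus replace the path by the segment from $iL$ to $iL_1$, followed by the quarter circle to $-L_1$.

On this path, $|\cos\alpha_j-\bar H\sin\alpha_j|\ge\frac12$ for large $p$.

- On the segment, $\Re[(z-a_-)(z-a_+)]\le-4g^2$. Hence $\Im\bar H\ge\max(1,|\Re\bar H|)$, and the squared modulus is at least $(\Im\bar H)^2/(1+|\bar H|^2)\ge\frac13$.
- On the arc, $|z-c|=p\sqrt J$ and $\Re z\le c$. The modulus equals
$$\frac{|\beta_j+1-z-m(z)|}{|\beta_j+1-c-m(c)|}\ge\frac{\max(\beta_j,p\sqrt J)-C\sqrt J}{\beta_j+C\sqrt J}.$$

The resolvent identity gives
$$\mathcal E=(\cos\Omega-H_n\sin\Omega)^{-1}(H_n-\bar HI)(\cos\Omega-\bar H\sin\Omega)^{-1}.$$
So $\|\mathcal E\|\le8\|H_n-\bar HI\|$ wherever the last norm is at most $\frac14$.

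On the arc, $R_n$ and $m$ are uniformly $O_P(\sqrt J/p)$, so $H_n-\bar HI\to0$ uniformly. For the segment, split $[L,L_1]$ into $O(\log p)$ dyadic intervals. By the mean value property, (B.7) also bounds the expected supremum over each interval. On $\mathcal A$, the sum of these suprema therefore has expectation at most $C(L^{-1/4}+p^{-1/6}\log p)$.

Since $|s+\zeta|\ge|\zeta|/2$ on the path, the part $\eta>L$ of (B.6) tends to zero as $n\to\infty$ and then $L\to\infty$. This holds uniformly in $0<s\le L_1/2$.

**Step 5: bounded $\eta$.** Insert (B.1) into
$$I_L(H;s)=\int_0^L\Re\frac{H(i\eta)}{s+i\eta}\,d\eta .$$
The kernel of (B.1) at $\zeta=i\eta$ is
$$\frac{y(1-\eta^2)+i\eta(1+y^2)}{y^2+\eta^2}.$$
Hence $I_L$ is a multiple of $\Re H(i)$ plus the $\Lambda$-integral of a bounded function that is continuous on $\mathbb R\cup\{\infty\}$ except at $0$. It follows that $I_L(\cdot\,;s)$ is continuous at every $H$ whose spectral measure has no atom at $0$. The same formula gives $\|I_L(H;s)\|\le C_L\|H(i)\|/s$ for $s\ge1$.

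Combine this with (B.8) and Step 4. If $s_n\to\infty$ and $s_n=O(P)$, then
$$T_n(s_n)-\bar T(s_n)\to0.\tag{B.9}$$
Jointly for finitely many fixed $s>0$,
$$T_n(s)-\bar T(s)\Rightarrow I_\infty(H_\infty-iI;s)=T(s)+(\log s)I.\tag{B.10}$$
The last equality follows from (B.5), whose integral converges absolutely in $L^2(dy)$.

**Step 6: conclusion.** Let $\bar\Lambda_j$ be $\pi$ times the spectral measure of $(\bar H^\Omega)_{jj}$. Then
$$\bar T_{jj}(s)-\bar T_{jj}(s')=\int_0^\infty\frac{(s'-s)\,\bar\Lambda_j(dy)}{(y+s)(y+s')}.\tag{B.11}$$
By (B.3), $\bar\Lambda_j$ has density at least $\frac12$ on $[0,P/C]$. Also $\Gamma_j\le\rho(c-a_-)=O(P)$.

For (a), fix $\delta\in(0,1)$. By (B.11), the first $j$ entries of $\bar T((1-\delta)\Gamma_j)$ exceed a positive constant. The last $q-j+1$ entries of $\bar T((1+\delta)\Gamma_j)$ are below a negative constant. Now apply (B.9) and (B.4).

By (B.8), the measure $\bar\Lambda_j(dy)/(1+y^2)$ converges weakly to $dy/(1+y^2)$. So the right side of (B.11) tends to $\log(s'/s)$ for fixed $s,s'$. By monotonicity,
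$$\bar T_{jj}(s)\to\lim\log\Gamma_j-\log s,$$
with infinite limits allowed. Since $T_n(s)-\bar T(s)$ is tight, (b) follows.

In (c), the diverging diagonal entries contribute exactly $b$ positive eigenvalues. Their contribution to the Schur complement on the remaining $a$ coordinates vanishes. By (B.10), that complement converges in law to $T(s)+\operatorname{diag}(\tau_i)$. By strict monotonicity, this matrix is singular only when $s$ equals some $s_i$. Thus (B.4) gives convergence of the joint distribution functions outside a countable set of values of $s$. ∎

### B.4 Proof of Corollary 4

Put $\chi=2\cos\phi$ with $\phi\in(\vartheta,\pi)$. The left side of (4.1) equals
$$\frac1\pi\Big(\sin\phi\,\log\frac{\sin\frac{\phi+\vartheta}2}{\sin\frac{\phi-\vartheta}2}-\sin\vartheta-\vartheta\cos\phi\Big).$$
At the root, $\Gamma_j=4\rho\sqrt J\sin\frac{\phi+\vartheta}2\sin\frac{\phi-\vartheta}2$. The logarithm is therefore $\log(P/\Gamma_j)+O(1)$.

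(a) The right side of (4.1) tends to $-\chi$ uniformly. Hence $\chi_j\to\chi_*$ and $\Gamma_j\asymp p$. Apply Theorem 3(a).

(b) Put $\upsilon=\pi-\vartheta$. Then
$$\varepsilon\sim\frac{2\upsilon^3}{3\pi(1-\sqrt J)^2}.$$
The right side of (4.1) is $1+A_j+o(1)$, where
$$A_j=(1-\sqrt J)\Big(1+\frac{\sqrt J-J}{\beta_j}\Big)$$
is bounded above and away from zero. The logarithm must therefore diverge. This forces $\phi-\vartheta=o(\upsilon)$, and so $\log(P/\Gamma_j)\sim\pi A_j/\upsilon$. Since $P\sim p\upsilon^3$, the threshold is $\upsilon=\pi A_j/\log p$. Substitution gives the stated value of $\varepsilon$.

(c) The right side of (4.1) is asymptotic to $\sqrt J/\beta_j\to\infty$. Hence $\phi\to\vartheta$ and
$$\log(p/\Gamma_j)\sim\frac{\pi\sqrt J}{\beta_j\sin\vartheta}.$$
Theorem 3 gives the claim. ∎

## Appendix C. Proof of Theorem 5

With probability tending to one, $w_1<t_k$. Then $\Psi_n(w_1)=1$ and
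$$\hat u=\pm\,U(D-w_1)^{-1}U^TB\big/\sqrt{\Psi_n'(w_1)} .$$
This gives the first assertion.

Since $\nu_n\to\nu$ and $\nu$ has no atom at $c$, the direction $d=(UU^T+\omega\hat u\hat u^T)B$ differs from $\varphi_\omega(S_t)B$ by $o_P(1)$ in norm. For the same reason, $\varphi_\omega$ may be approximated by continuous functions in (A.1) to (A.3). Thus
$$\|d\|^2\to\nu(\varphi_\omega^2),\qquad e_l^Td\to e_l^T\kappa(\varphi_\omega).$$
The vector $\bar x-(\mu_0+\mu_1)/2$ is $N(0,\Sigma/n)$ and independent of $d$. The error is therefore $\Phi(-M^Td/\sqrt{d^T\Sigma d})+o_P(1)$, which proves the formula for $R$.

For the remaining claims, put $L(t)=(I+\Theta)(\Theta+J)-t\Theta$. By (3.1), $L(t)\kappa=JtMF_0$. Since $t-L(t)=(I+\Theta)(t-J-\Theta)$, formula (3.2) becomes
$$\nu=JtF_0+M^T(t-J-\Theta)\kappa .$$
Eliminating $F_0$ gives the identity of measures
$$\big[\Sigma(\Theta+J)-t(\Sigma-I)\big]\kappa=M\nu.\tag{C.1}$$

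Now let $\Sigma=I+\lambda vv^T$, and choose the sign of $v$ so that $M_1=v^TM\ge0$. Put $M_\perp=M-M_1v$, $\kappa_1=v^T\kappa$ and $\alpha=J/(J+\|M_\perp\|^2)$. Taking inner products of (C.1) with $M_\perp$ and then with $v$ yields
$$M^T\kappa=\alpha M_1\kappa_1+(1-\alpha)\nu,\tag{C.2}$$
$$\kappa_1=f\nu\ \text{ on }(c,\infty),\qquad f(t)=\frac{M_1\,[1-(1+\lambda)(1-\alpha)]}{(1+\lambda)(\lambda+J+\alpha M_1^2)-\lambda t}.$$
The denominator is positive there, because $\lambda\le0$ and
$$(1+\lambda)(\lambda+J)-\lambda(1-\sqrt J)^2=(\lambda+\sqrt J)^2 .$$

(a) If $\lambda M_1=0$, then $f$ is constant and $\lambda f=0$. So $R(\omega)$ is a positive constant times $\nu(\varphi_\omega)/\sqrt{\nu(\varphi_\omega^2)}$. By the Cauchy–Schwarz inequality, this is maximized only at $\omega=0$.

(b) Now $f$ is positive and strictly decreasing. The ratio defining $R$ is invariant under positive rescaling of the filter. Hence $R'(0)$ is a positive multiple of its derivative in the direction
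$$\dot\varphi=\mathbf 1_{t>c}\Big(\frac1{t-x_1}-C_0\Big),$$
with $C_0$ chosen so that $\nu(\dot\varphi)=0$. In this direction, $\nu(\varphi)$ and $\nu(\varphi^2)$ are stationary.

Both $f$ and $\dot\varphi$ are strictly decreasing on $(c,\infty)$. Chebyshev's association inequality therefore gives $\kappa_1(\dot\varphi)=\nu(f\dot\varphi)>0$. By (C.2), the numerator of $R$ is positive and has positive derivative. The denominator has negative derivative, since $\lambda<0$ and $\kappa_1(\varphi_0)>0$.

(c) For $J>1$, the measures $\nu$ and $\kappa$ have no mass on $[0,(1-\sqrt J)^2]$, and $\int t^{-1}d\nu=1$ by (A.4). As $c\downarrow(1-\sqrt J)^2$, it follows that $x_1\to0$. So $R(\omega)$ converges to the same expression $R_0(\omega)$ formed with the untruncated measures.

The argument of (b) gives $R_0'(0)>0$. Moreover,
$$R_0(0)=\frac{\|M\|^2}{\sqrt{M^T\Sigma M+J}}$$
is the value for $d=B$, the nearest-mean rule. Choose $\omega>0$ with $R_0(\omega)>R_0(0)$, and then take $c$ close to the edge. ∎
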